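# Edge-colored Clustering in Hypergraphs: A Sharp Stability Threshold for MaxECC

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far the approximation guarantees for MaxECC can be improved when the input has a pronounced optimal clustering. An instance is $\gamma$-stable if its optimal set of satisfied edges remains the unique optimum whenever each edge weight is multiplied by a factor in $[1,\gamma]$. For every fixed rank $r\ge2$, we prove an all-or-nothing threshold at $\gamma=r$. For $\gamma\ge r$, the standard linear program finds the optimum. For each $\gamma<r$, unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm improves by a constant on the ratio $1/r$, which a known rounding attains on all instances. The lower bound holds for simple, unweighted, $r$-uniform hypergraphs with a sufficiently large constant number of colors. It applies to all algorithms, including those that behave arbitrarily on unstable inputs.

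## 1. Introduction

In edge-colored clustering, each edge of a hypergraph carries one of $k$ colors, and we must give one color to every vertex. An edge is *satisfied* if all of its vertices receive its color. MaxECC asks for a coloring that maximizes the weight of the satisfied edges. The *rank* $r$ is the largest size of an edge.

Srinivasan et al. (2026) state approximation ratios of $1/(r+1)$, $1/\lceil k/2\rceil$ and $(1-e^{-r})/r$ for MaxECC, and ask what the optimal ratios are. Their motivating applications, such as inferring a researcher's field from publications, presume a true clustering that the data supports clearly. One might therefore hope that any worst-case barrier arises only from inputs with many competing solutions.

The stability notion of Bilu & Linial (2010) makes this hope precise. We show that stability does not improve the achievable ratio at all until the stability factor reaches $r$. At that point the problem becomes exactly solvable.

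### 1.1. Prior Work

Angel et al. (2016) introduced the problem on graphs, and Amburg et al. (2020) extended it to hypergraphs. Crane et al. (2025) gave a ratio of $154/405$ for graphs and $(2/e)^r/(r+1)$ for rank $r$.

MaxECC is also a special case of welfare maximization with nonnegative rank-$r$ hypergraph valuations, with one bidder per color. For that problem, Abraham et al. (2012, Theorem 4.1) give a randomized $1/r$-approximation, using a rounding in the style of Kleinberg & Tardos (2002). This is the benchmark for our lower bound. Hardness of order $1/r$ follows from set packing, where every edge has its own color. For example, Lee et al. (2025) rule out ratio $(12+\varepsilon)/r$ for large $r$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Such reductions lose a constant factor and do not provide stable instances.

Makarychev et al. (2014) showed how to derive integrality on stable instances from a rounding scheme. Angelidakis et al. (2019) used this method to solve $(k-1)$-stable Independent Set on $k$-colorable graphs.

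Many lower bounds for stable instances cover only *robust* algorithms, which must either solve the instance or correctly report that it is unstable (Angelidakis et al., 2017). Fewer are known for unrestricted algorithms:

- Balcan et al. (2016) obtained a sharp threshold of 2 for the bottleneck objective $k$-center.
- Friggstad et al. (2019), together with Paradise (2020), showed that $k$-means is hard at some stability factor above 1. They build on the strong PCPs of Dinur et al. (2019).
- Angelidakis et al. (2019) proved hardness of stable Independent Set under the planted clique conjecture.

### 1.2. Our Contributions

**(1) A tight lower bound on stable instances.** This is our main result.

**Theorem 1.1.** *For every integer $r\ge2$ and every $\varepsilon\in(0,1)$, there is a constant $k$ with the following property. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm has expected ratio at least $1/r+\varepsilon$ on all $(r-\varepsilon)$-stable, simple, unweighted, $r$-uniform MaxECC instances with $k$ colors.*

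**(2) Exact recovery at the threshold.** The standard LP solves every $\min\{r,k-1\}$-stable instance (Theorem 3.1). This is a short application of the method of Makarychev et al. (2014), and the bound $k-1$ is due to Angelidakis et al. (2019). Together with the ratio of Abraham et al., it shows that neither $r$ nor $1/r$ can be improved in Theorem 1.1.

*Table 1.* Approximation ratios on $\gamma$-stable instances with unrestricted $k$, assuming $\mathrm{NP}\ne\mathrm{RP}$.

| $r$ | $(1-e^{-r})/r$ | Optimal for $\gamma<r$ | Optimal for $\gamma\ge r$ |
|---|---|---|---|
| 2 | 0.432 | **1/2** | **1** |
| 3 | 0.317 | **1/3** | **1** |
| 4 | 0.245 | **1/4** | **1** |

**Perspective.** The constant $1/r=\int_0^\infty e^{-rt}\,dt$ comes from the covering curve of random sets, as in the reductions of Feige (1998) and Feige et al. (2004). The difficulty is stability. Every departure from the optimum, however small, must lose nearly $r$ times what it gains. Standard Label Cover instances can have nearly correct labels, and switching to one of them costs almost nothing.

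We instead use algebraic encodings in which distinct labels disagree almost everywhere. We compose three layers of these encodings inside the vertices of the hypergraph. Each vertex is a random decision tree whose later questions depend on its earlier answers, so a wrong answer at any layer leads to an independent branch. All error terms are proportional to the size of the departure from the optimum.

The encodings use standard ideas: the three layers of Arora et al. (1998), the vanishing certificates of Ben-Sasson & Sudan (2008), and manifold-versus-point tests as in Moshkovitz & Raz (2010) and Dinur & Harsha (2013). We prove the properties that we need, using the low-degree test of Harsha et al. (2024).

## 2. Preliminaries

### 2.1. Problem Definition

An instance is a hypergraph $(V,E)$ with edge colors $\ell:E\to[k]$, where $k\ge2$, and weights $w_e>0$. It is *simple* if no two edges have the same vertex set. Write $I(\lambda)$ for the set of edges satisfied by a coloring $\lambda:V\to[k]$.

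For $\gamma\ge1$, the instance is *$\gamma$-stable* if there is a coloring $\lambda^*$, with $I^*=I(\lambda^*)$, such that
$$w(I^*\setminus I)>\gamma\,w(I\setminus I^*)\qquad\text{for every }I=I(\lambda)\ne I^*.\tag{1}$$
This is equivalent to the definition in the abstract, because the worst perturbation for a given $I$ multiplies the weights in $I\setminus I^*$ by $\gamma$.

### 2.2. LP Formulation and Complexity Assumption

The standard LP maximizes $\sum_e w_ez_e$ over nonnegative variables, subject to
$$\sum_c x_v^c=1\quad(v\in V),\qquad z_e\le x_v^{\ell(e)}\quad(v\in e\in E).$$

We reduce from the following promise problem. Given a Boolean circuit, distinguish the YES case, in which it accepts exactly one input, from the NO case, in which it accepts none. A bounded-error randomized polynomial-time algorithm for this problem implies $\mathrm{NP}=\mathrm{RP}$ (Valiant & Vazirani, 1986).

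## 3. Exact Recovery: $r$-Stable Instances

**Theorem 3.1.** *If an instance is $\gamma$-stable with $\gamma\ge\min\{r,k-1\}$, then in every optimal LP solution, $z$ is the indicator vector of $I^*$.*

*Proof.* Take any feasible $(x,z)$. For $c\in[k]$ and $\theta\in(0,1)$, modify $\lambda^*$ by giving color $c$ to every vertex with $x_v^c>\theta$.

An edge $e\notin I^*$ becomes satisfied when $c=\ell(e)$ and $\theta<z_e$. An edge $e\in I^*$ is lost only when $c\ne\ell(e)$ and $\theta<\max_{v\in e}x_v^c$. The LP constraints give
$$\sum_{c\ne\ell(e)}\max_{v\in e}x_v^c\le\min\{r,k-1\}(1-z_e)\le\gamma(1-z_e).$$
Apply (1) to each modified coloring, sum over $c$, and integrate over $\theta$. We obtain
$$\sum_{e\in I^*}w_e(1-z_e)\ge\sum_{e\notin I^*}w_ez_e,$$
with strict inequality if $z_e>0$ for some $e\notin I^*$. Thus the LP value is at most $w(I^*)$, with equality only at the indicator of $I^*$. $\square$

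## 4. Random Trees: A Stable Set System

### 4.1. Key Technical Lemma

A *task* is a NAND circuit with an acceptance wire and a nonempty family of outputs $F_i(\phi)\in\{0,1\}^\sigma$, indexed by $i\in O$. Here $\phi$ denotes the input, and each output bit is a wire. The *size* of a task bounds both $|O|$ and the number of wires.

A *local code* for a task consists of:

- a set of *points* $X=O\times Z$ and an alphabet $\Sigma=\{0,1\}^\sigma\times\{0,1\}^\tau$;
- sets $U$ of *views* and $S$ of *slots*, with a map $\mathrm{pt}:U\times S\to X$ that carries the uniform distribution to the uniform distribution;
- for each view $u$, a set $\Lambda_u$ of *labels* $a:S\to\Sigma$;
- for each accepted input $\phi$, a *codeword* $f_\phi:X\to\Sigma$.

We require that the first component of $f_\phi(i,z)$ be $F_i(\phi)$. We also require that the restriction $f_\phi|_u=f_\phi(\mathrm{pt}(u,\cdot))$ belong to $\Lambda_u$.

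Given lists $L(x)\subseteq\Sigma$ for $x\in X$, and $a\in\Lambda_u$, define
$$\mathrm{agr}(f,L)=\Pr_x[f(x)\in L(x)],\qquad \mathrm{agr}(a,L)=\Pr_s[a(s)\in L(\mathrm{pt}(u,s))].$$
Put $\|L\|=\Pr_x[L(x)\ne\emptyset]$. Choices from finite sets are uniform unless stated otherwise.

A local code is *$(K,\beta,\zeta)$-sound* if it has the following two properties.

**(P1)** Two distinct labels of a view agree on at most a $\zeta$ fraction of the slots.

**(P2)** Let all lists $L(x)$ have size at most $K$. Call $a\in\Lambda_u$ *bad* if $\mathrm{agr}(a,L)\ge\beta$ but $a$ is not the restriction of any codeword $f$ with $\mathrm{agr}(f,L)\ge\beta/2$. Then a random view has at most $\zeta\|L\|$ bad labels in expectation.

The factor $\|L\|$ is what lets us control very small changes to a solution.

**Theorem 4.1.** *Fix $K,\sigma$ and $\beta,\zeta\in(0,1)$. There are two constructions of $(K,\beta,\zeta)$-sound local codes, with constant $\tau$, for tasks of size $n$.*

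*(a) The first takes time $n^{O(1)}$, and has $|X|,|U|\le n^{O(1)}$ and $|S|\le\operatorname{polylog}n$. For every view $u$, it produces a task of size $\operatorname{polylog}n$ whose accepted inputs correspond bijectively to the labels $a\in\Lambda_u$ and whose outputs are the values $a(s)$, $s\in S$.*

*(b) The second takes time $2^{O(n^2)}$, and has $|X|,|U|\le2^{O(n^2)}$. Every view has $O(1)$ labels, which are listed explicitly.*

*In both constructions, the sets $X,U,S$ depend on the task only through $n$ and $O$.*

The proof is in Appendix A.

### 4.2. The Construction

Fix a small constant $\beta\in(0,1/2)$, and set
$$\eta=\beta^2,\qquad K=\lceil(2/\eta)^3\rceil,\qquad\zeta=\beta\eta/16,\qquad\beta_j=4^{j-3}\beta.$$
We build three levels of codes, with the codes at level $j$ being $(K,\beta_j,\zeta)$-sound.

1. Apply construction (a) to the given circuit, with a single empty output.
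2. For every view $u_1$ of that code, apply (a) to the task of $u_1$.
3. For every view $u_2$ of each level-2 code, apply (b) to the task of $u_2$.

The task sizes are $n$, $\operatorname{polylog}n$ and $\operatorname{polylog}\log n$, so the total time is polynomial. Denote the sets at level $j$ by $X_j,U_j,S_j,\Sigma_j$, and write $\mathbf u_j=(u_1,\dots,u_j)$. A level-$j$ code is indexed by $\mathbf u_{j-1}$, and its view $u_j$ has label set $\Lambda_{\mathbf u_j}$. For $j\ge2$, we have $X_j=S_{j-1}\times Z_j$.

**Answers and questions.** Put $\Sigma_0=\{\varnothing\}$. The first component of an *answer* $b\in\Sigma_j$ is an element $b^-\in\Sigma_{j-1}$, called its parent. The answers therefore form a tree of depth three and constant size.

For $j\le3$, let $\Pi_j$ be the set of *questions* $(\mathbf u_{j-1},x)$ with $x\in X_j$. Let $\Pi_4$ consist of the pairs $(\mathbf u_3,s)$ with $s\in S_3$. A question $\pi\in\Pi_{j+1}$ specifies $\mathbf u_j$ and a slot $s\in S_j$. Its parent is
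$$\pi^-=(\mathbf u_{j-1},\mathrm{pt}(u_j,s))\in\Pi_j.$$
The parent of a uniform question is uniform.

**Random trees.** A tree $\omega$ assigns a question $\omega(b)\in\Pi_{j+1}$ to every $b\in\Sigma_j$, for $0\le j\le3$. Choose $\omega(\varnothing)$ uniformly. Then, level by level, choose each $\omega(b)$ independently and uniformly among the children of $\omega(b^-)$. Call this probability space $(\Omega,\mu)$. Each $\omega(b)$ is uniform, and it determines the questions at all ancestors of $b$.

**Clusters.** Consider a pair $B=(\mathbf u_3,a)$ with $a\in\Lambda_{\mathbf u_3}$. Each slot $s\in S_3$ gives a *path* $\rho=(B,s)$, with transcript
$$\pi_1,b_1,\pi_2,b_2,\pi_3,b_3,\pi_4.$$
Here $\pi_4=(\mathbf u_3,s)$ and $b_3=a(s)$, and the earlier entries are obtained by taking parents. Let $\mathcal E_\rho$ be the event $\omega(b_3)=\pi_4$.

Call $B$ a *cluster* if, for each $j\le3$, any two of its paths with the same $\pi_j$ have the same $b_j$. The events of a cluster's paths are disjoint. Indeed, if two occur together, then their transcripts share $\pi_1$, hence $b_1$, hence $\pi_2$, and so on through $\pi_4$. Their union $\Omega_B$ thus has measure
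$$\nu=1/|U_1\times U_2\times U_3|.$$

**Planted clusters.** In the YES case, the level-1 code has a unique codeword. Its restriction to $u_1$ is a label, which determines a level-2 codeword, and similarly at level 3. We call these labels and codewords *true*. They give every $\pi\in\Pi_j$, $j\le3$, a true answer $b^*(\pi)$, and $b^*(\pi)^-=b^*(\pi^-)$ for $j\ge2$.

Each $\mathbf u_3$, with its true label, is a cluster, which we call *planted*. The planted sets partition $\Omega$, because following the true answers down a tree gives exactly one planted path. All other clusters are *stray*. In the NO case nothing is true, and every cluster is stray.

### 4.3. Analysis

An *allocation* is a family of functions $y_B:\Omega\to[0,1]$, with $y_B$ supported on $\Omega_B$ and $\sum_By_B\le1$. The *share* of $B$ is $\alpha_B=\mathbb E[y_B]/\nu$. Define the gain and the loss by
$$\mathsf G=\nu\sum_{B\text{ stray}}\alpha_B^r,\qquad
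\mathsf L=\begin{cases}\nu\sum_{B\text{ planted}}(1-\alpha_B^r)&\text{in the YES case},\\ 1&\text{in the NO case}.\end{cases}$$

**Theorem 4.2.** *Put $\kappa=1/(1-\beta)$. Every allocation satisfies*
$$\mathsf G\le\left(\frac{\kappa^{r-1}}r+(3r+1)\beta\right)\mathsf L.$$

*Proof.* Let $\Delta=\nu\sum_{B\text{ stray}}\alpha_B$ be the mass given to stray clusters. In the YES case,
$$\Delta\le\nu\sum_{B\text{ planted}}(1-\alpha_B)\le\mathsf L.$$
The bound $\Delta\le\mathsf L$ also holds in the NO case.

**Step 1: Extracting short lists.** For $b\in\Sigma_j$ with $j\geq1$, let $Y_b$ be the sum of $y_B\mathbf 1_{\mathcal E_\rho}$ over the stray paths $\rho=(B,s)$ with $b_j=b$. The sum $\sum_{b\in\Sigma_j}Y_b$ is at most 1 and has mean $\Delta$. For $\pi\in\Pi_j$, put
$$M(\pi,b)=\mathbb E[Y_b\mid\omega(b^-)=\pi].$$
For fixed $\pi$, these numbers sum to at most 1 over the children of any one answer. Also, $\mathbb E_\pi\sum_bM(\pi,b)=\Delta$.

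Define lists recursively by
$$L(\pi)=\{b\ne b^*(\pi):\ b^-\in\bar L(\pi^-),\ M(\pi,b)>\eta\},\qquad\bar L(\pi)=L(\pi)\cup\{b^*(\pi)\}.$$
At level 1, omit the condition on $b^-$. In the NO case, omit $b^*$. By induction and Markov's inequality,
$$|\bar L(\pi)|\le(2/\eta)^j\le K,\qquad\Pr_{\pi\in\Pi_j}[L(\pi)\ne\emptyset]\le\Delta/\eta.$$

**Step 2: Few labels agree with the lists.** Let $N_j$ be the expected number, over $\mathbf u_j$, of labels $a\in\Lambda_{\mathbf u_j}$ with $\mathrm{agr}(a,L)\ge\beta_j$. By (P2), the bad labels contribute at most $\zeta\Delta/\eta$. Every other counted label is the restriction of a codeword with agreement at least $\beta_j/2$. That codeword is not true, since the lists exclude true answers.

At level 1 there is no such codeword. At level $j\ge2$, it encodes a label $a'\in\Lambda_{\mathbf u_{j-1}}$ that is not true. By the definition of the lists, $a'$ takes values in $\bar L$ on at least a $\beta_j/2$ fraction of its slots. By (P1), it gives the true answer on at most a $\zeta\le\beta_j/4$ fraction. Hence $\mathrm{agr}(a',L)\ge\beta_{j-1}$, and so $N_j\le\zeta\Delta/\eta+N_{j-1}$. Therefore
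$$N_3\le3\zeta\Delta/\eta\le\beta\Delta.$$

For a stray path $\rho=(B,s)$, put $\alpha_\rho=\mathbb E[y_B\mid\mathcal E_\rho]$. Thus $\alpha_B$ is the average of $\alpha_\rho$ over the paths of $B$. Call $\rho$ *light* if $b_3\notin\bar L(\pi_3)$ and $\alpha_\rho\ge\beta$.

The clusters counted by $N_3$ contribute at most $\beta\Delta$ to $\mathsf G$. In any other stray cluster, at most a $\beta+\zeta\le2\beta$ fraction of the paths have $b_3\in\bar L(\pi_3)$. Replacing $\alpha_\rho$ by zero on all paths that are not light therefore lowers the average by at most $3\beta$. Since $r\ge2$, it lowers the $r$th power of the average by at most $3r\beta\alpha_B$. Jensen's inequality now gives
$$\mathsf G\le\sum_{\rho\text{ light}}\mu(\mathcal E_\rho)\alpha_\rho^r+(3r+1)\beta\Delta.\tag{2}$$

**Step 3: Light paths cover inefficiently.** A *cell* is a planted set in the YES case, and is all of $\Omega$ in the NO case. We claim that every cell $T$ and every family $W$ of light paths satisfy
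$$\Pr\Big[\bigcup_{\rho\in W}\mathcal E_\rho\,\Big|\,T\Big]\le1-\exp\Big(-\kappa\sum_{\rho\in W}\Pr[\mathcal E_\rho\mid T]\Big).\tag{3}$$

Reveal $\omega$ at the root. Recursively, reveal it at $b$ whenever it has been revealed at $b^-$ and $b\in\bar L(\omega(b^-))$. Let $\mathcal F$ be the revealed information. It includes the true path, if there is one, so it determines the cell.

Call $b$ a *frontier* node if its parent is revealed and $b$ is not. Given $\mathcal F$, the subtrees at the frontier nodes are independent. A light path cannot occur if its node $b_3$ is revealed, since that would force $b_3\in\bar L(\pi_3)$. So every light path that can still occur passes through a unique frontier node, and its event depends only on that subtree.

Fix a frontier node $b$, and put $\pi=\omega(b^-)$. Since $b^-$ is revealed and $b$ is not, we have $M(\pi,b)\le\eta$. For a path $\rho$ through $b$, the event $\mathcal E_\rho$ is contained in, or disjoint from, the event $\omega(b^-)=\pi$. Consequently,
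$$p_b:=\sum_{\rho\in W\text{ through }b}\Pr[\mathcal E_\rho\mid\mathcal F]
\le\frac1\beta\sum_{\rho\in W\text{ through }b}\alpha_\rho\Pr[\mathcal E_\rho\mid\omega(b^-)=\pi]
\le\frac{M(\pi,b)}\beta\le\beta.$$
Given $\mathcal F$, the probability that no path of $W$ occurs is at least
$$\prod_b(1-p_b)\ge\exp\Big(-\kappa\sum_bp_b\Big).$$
Averaging over $T$ and applying Jensen's inequality proves (3).

**Step 4: Integrating over shares.** Let $\alpha_T$ be the share of the planted cluster of cell $T$, with $\alpha_T=0$ in the NO case. In both cases, $\mathsf L=\sum_T\mu(T)(1-\alpha_T^r)$.

For $\theta>0$, let $W$ consist of the light paths with $\alpha_\rho>\theta$. Put
$$m_T=\sum_{\rho=(B,s)\in W}\mathbb E[y_B\mathbf 1_{\mathcal E_\rho}\mid T],\qquad l_T=\sum_{\rho\in W}\Pr[\mathcal E_\rho\mid T].$$
We have $m_T\le1-\alpha_T$, and (3) gives $m_T\le1-e^{-\kappa l_T}$. Hence
$$m_T-\theta l_T\le\int_{1-m_T}^1\Big(1-\frac\theta{\kappa t}\Big)dt\le\int_{\alpha_T}^1\frac{(\kappa t-\theta)_+}{\kappa t}\,dt.$$
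Summing over the cells yields
$$\sum_{\rho\text{ light}}\mu(\mathcal E_\rho)(\alpha_\rho-\theta)_+\le\sum_T\mu(T)\int_{\alpha_T}^1\frac{(\kappa t-\theta)_+}{\kappa t}\,dt.$$
Multiply by $r(r-1)\theta^{r-2}$ and integrate over $\theta>0$. This operation turns $(x-\theta)_+$ into $x^r$, so
$$\sum_{\rho\text{ light}}\mu(\mathcal E_\rho)\alpha_\rho^r\le\sum_T\mu(T)\int_{\alpha_T}^1(\kappa t)^{r-1}dt=\frac{\kappa^{r-1}}r\,\mathsf L.$$
Combining this with (2) and $\Delta\le\mathsf L$ completes the proof. $\square$

## 5. Hardness: $(r-\varepsilon)$-Stable Instances

Fix $r$ and $\varepsilon$, and put $\delta=\varepsilon/(10r^2)$. We now turn the set system into a hypergraph.

### 5.1. Using Constantly Many Colors

**Lemma 5.1.** *For a constant $k=k(r,\varepsilon)$, the construction can be modified so that every cluster has a color in $[k]$, and distinct clusters of the same color have disjoint sets. All sets still have a common measure $\nu$, the planted sets still form a partition in the YES case, and every allocation satisfies $\mathsf G\le(1/r+\delta)\mathsf L$.*

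*Proof.* Choose $\beta$ so that the factor in Theorem 4.2 is at most $1/r+\delta/2$. Let the constant $k_0$ bound the number of labels of a level-3 view.

Replace each level-3 view by $k_1$ identical copies, distinguished by a *tag* in $[k_1]$. This preserves (P1) and (P2), so Theorem 4.2 still applies. Color a cluster by its tag together with the index of its label. This uses $k=k_0k_1$ colors.

The tags of the questions $\omega(b)$, $b\in\Sigma_3$, are uniform, and they are independent of each other and of the rest of the tree. Let $\Omega'$ be the event that they are all distinct. Its probability $p_0$ is at least $1-|\Sigma_3|^2/k_1$. By symmetry, $\Omega'$ is independent of each $\Omega_B$.

Condition $\mu$ on $\Omega'$. Every set keeps measure $\nu$. If two clusters of the same color contain a tree in $\Omega'$, their paths end at the same node $b_3$. They then have the same $\mathbf u_3$ and the same label index, so they are equal.

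Finally, extend an allocation on $\Omega'$ to $\Omega$ by giving the remaining trees to their planted clusters, if any. Stray shares are multiplied by $p_0$, and planted shares do not decrease. The original allocation therefore has $\mathsf G\le p_0^{-r}(1/r+\delta/2)\mathsf L$. A large constant $k_1$ finishes the proof. $\square$

### 5.2. The Reduction

From now on, $\mu$ is the conditioned distribution. There are at most $J=k_0/\nu$ clusters, and $J$ is polynomial in $n$. Give them distinct identifiers in $[J]$.

---

**Algorithm 1** Sampling the hypergraph

1. Draw $N$ independent trees from $\mu$, and make each draw a vertex. Let $V_B$ be the set of vertices whose trees lie in $\Omega_B$.
2. Give every $r$-subset of vertices an independent uniform identifier in $[J]$.
3. If a subset has the identifier of $B$ and is contained in $V_B$, make it an *edge of $B$*, with the color of $B$.

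---

The result is simple, unweighted and $r$-uniform. Write $e_B(A)$ for the number of edges of $B$ inside $A\subseteq V_B$, and set
$$\Theta=\frac{(\nu N)^r}{r!\,J}.$$
Let $\xi$ be a sufficiently small constant multiple of $\nu$. For a sufficiently large polynomial $N$, the following hold with probability at least $0.99$.

**(S1)** For every family $\mathcal B$ of clusters, $|\bigcup_{B\in\mathcal B}V_B|/N$ is within $\xi\nu$ of $\mu(\bigcup_{B\in\mathcal B}\Omega_B)$.

**(S2)** For every $B$ and $A\subseteq V_B$, writing $\hat\alpha=|A|/(\nu N)$, we have $|e_B(A)/\Theta-\hat\alpha^r|\le\xi\hat\alpha$.

**(S3)** Every vertex of $V_B$ lies in at least $r\Theta/(2\nu N)$ edges of $B$.

Property (S1) follows from Hoeffding's inequality and a union bound over at most $2^J$ families. Condition on (S1), so that $|V_B|=(1\pm\xi)\nu N$.

For (S2), the mean of $e_B(A)/\Theta$ differs from $\hat\alpha^r$ by $O(\hat\alpha/(\nu N))$. By Hoeffding's inequality, a further deviation of $\xi\hat\alpha/2$ has probability at most $2\exp(-\Omega(\xi^2(\nu N)^r/J^2))$. Since $r\ge2$, we can take a union bound over all $J2^N$ choices.

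For (S3), the expected degree is at least $3r\Theta/(4\nu N)$, and a Chernoff bound applies.

### 5.3. Stability and the Approximation Gap

*Proof of Theorem 1.1.* Assume (S1)–(S3), and measure numbers of edges in units of $\Theta/\nu$. Given a coloring $\lambda$, let $A_B$ be the set of vertices of $V_B$ that receive the color of $B$. These sets are disjoint by Lemma 5.1. Put
$$\hat\alpha_B=|A_B|/(\nu N),\qquad\alpha_B=(\hat\alpha_B-\xi)_+.$$
By (S1), every family $\mathcal B$ satisfies Hall's condition
$$\nu\sum_{B\in\mathcal B}\alpha_B\le\mu\Big(\bigcup_{B\in\mathcal B}\Omega_B\Big).$$
By max-flow min-cut, the $\alpha_B$ are the shares of an allocation. By (S2),
$$e_B(A_B)/\Theta=\alpha_B^r\pm O(\xi),\qquad e_B(V_B)/\Theta=1\pm O(\xi).\tag{4}$$
Since $\nu J$ is constant, these errors total $O(\xi)$ in our units.

**NO case.** Lemma 5.1 and (4) show that every coloring has value at most $1/r+\delta+O(\xi)\le1/r+2\delta$.

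**YES case.** Let $\lambda^*$ give each vertex the color of its planted cluster. A stray cluster and a planted cluster that share a vertex have different colors. So $I^*=I(\lambda^*)$ consists exactly of the edges of the planted clusters, and its value is at least $1-\delta$.

Take $\lambda\ne\lambda^*$, and let $\hat\Delta>0$ be the fraction of vertices on which they differ. Let $\hat{\mathsf G}$ and $\hat{\mathsf L}$ be the values of $I(\lambda)\setminus I^*$ and $I^*\setminus I(\lambda)$. Then
$$\nu\sum_{B\text{ stray}}\hat\alpha_B\le\hat\Delta,\qquad\hat{\mathsf L}\ge\hat\Delta/2.$$
The second inequality holds by (S3), since each lost edge contains at most $r$ recolored vertices.

Suppose first that every stray cluster has $\hat\alpha_B\le1/(4r)$. Then (S2) gives
$$\hat{\mathsf G}\le\Big(\frac1{4r}+\xi\Big)\hat\Delta\le\frac{\hat{\mathsf L}}r.$$
Otherwise $\hat\Delta\ge\nu/(4r)$, and so $\hat{\mathsf L}\ge\nu/(8r)$. Lemma 5.1, (4) and the choice of $\xi$ then give
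$$\hat{\mathsf G}\le(1/r+\delta)\hat{\mathsf L}+O(\xi)\le(1/r+2\delta)\hat{\mathsf L}.$$
Since $(r-\varepsilon)(1/r+2\delta)<1$ and $\hat{\mathsf L}>0$, the instance is $(r-\varepsilon)$-stable.

**Deciding the promise problem.** Suppose that an algorithm as in the theorem exists. In the YES case, one run attains ratio $1/r+\varepsilon/2$ with probability at least $\varepsilon/2$. Run it $O(1/\varepsilon)$ times under its time bound, and accept if some output has value greater than $1/r+2\delta$. Because
$$(1/r+\varepsilon/2)(1-\delta)>1/r+2\delta,$$
this decides the promise problem with bounded error. Hence $\mathrm{NP}=\mathrm{RP}$. $\square$

*Remark 5.2.* Minimizing the weight of unsatisfied edges (MinECC) has the same optimal solutions as MaxECC. The threshold for solving stable MinECC instances exactly is therefore also $r$.

## 6. Conclusion and Open Problems

Assuming $\mathrm{NP}\ne\mathrm{RP}$, the ratio $(1-e^{-r})/r$ can be raised to $1/r$ and no further when the number of colors is unrestricted. This remains true at every stability factor below $r$, while factor $r$ permits exact recovery. Two questions remain.

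- **Few colors:** Our constant $k$ is large. What is the threshold for a given pair $(r,k)$? Theorem 3.1 bounds it by $\min\{r,k-1\}$, and we do not show that this is tight for any particular $k$.
- **Matchings:** Our construction uses many overlapping edges of each color. What is the threshold when all edges have different colors?

## A. Full Proof of Theorem 4.1

Notation introduced in this appendix is local to it. Throughout, $\mathbb F=\mathbb F_q$ is a prime field, and "degree" means total degree unless a variable is named.

### A.1. List-Decoding Tools

**Lemma A.1** (Johnson bound). *Suppose that functions $f_1,\dots,f_N$ on a probability space each have agreement at least $\beta$ with lists of size at most $K$. If any two of them agree with probability at most $\beta^2/(2K)$, then $N\le2K/\beta^2$.*

*Proof.* Let $n_{x,b}$ count the functions with value $b$ at $x$. By Cauchy–Schwarz,
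$$(\beta N)^2\le K\,\mathbb E_x\sum_bn_{x,b}^2\le KN+\beta^2N^2/2.\qquad\square$$

**Theorem A.2** (Harsha et al., 2024, Theorem 1.5). *There is an absolute constant $c_0>0$ with the following property. Let $(d/q)^{c_0}<\varepsilon_0<\varepsilon$. Suppose that $f:\mathbb F^m\to\mathbb F$ has average agreement at least $\varepsilon$, over a random line, with a polynomial of degree at most $d$ chosen for that line. Then some $m$-variate polynomial of degree at most $d$ has agreement at least $\varepsilon-\varepsilon_0$ with $f$.*

**Lemma A.3.** *Fix an integer $K_1$ and $\delta>0$. Let $m\ge2$, $d\ge1$ and $q\ge Cd^2$, where $C=C(K_1,\delta)$ is sufficiently large. For any lists $\tilde L(p)\subseteq\mathbb F$, $p\in\mathbb F^m$, of size at most $K_1$, there is a family $\mathcal P$ of at most $2K_1/\delta^2$ polynomials of degree at most $d$ such that the lists $L'(p)=\tilde L(p)\setminus\{P(p):P\in\mathcal P\}$ satisfy*
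$$\mathbb E_{y,y'\in\mathbb F^m}\ \max_{\deg Y\le d}\ \Pr_{t\in\mathbb F}[Y(t)\in L'(y+ty')]\le4K_1\delta.$$

*Proof.* Let $\mathcal P$ consist of all polynomials of degree at most $d$ with agreement at least $\delta$ with $\tilde L$. Lemma A.1 and the Schwartz–Zippel lemma bound its size. Every polynomial of degree at most $d$ has agreement less than $\delta$ with $L'$.

Write $L'$ as a union of $K_1$ partial functions, and complete each one with independent uniform values. For a fixed polynomial, the new values add more than $1/q+\delta/2$ to its agreement with probability at most $\exp(-\delta^2q^m/2)$. There are at most $q^{(d+1)^m}$ polynomials. For large $C$, each partial function thus has a completion whose agreement with every polynomial is less than $2\delta$.

By Theorem A.2, each completion has average line agreement less than $3\delta$. The event $y'=0$ adds at most $1/q\le\delta$. Now sum over the $K_1$ completions. $\square$

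### A.2. Verifiers with Unique Proofs

**Lemma A.4.** *For a task of size $n$, there are two choices of parameters $m,d,l$, given below, with the following property. For every prime $q>3d$, there are polynomials $P_\phi$ on $\mathbb F^m$ of degree at most $d$, one for each accepted input $\phi$, and a nonadaptive $l$-query test, such that:*

- *the value of each wire is the value of $P_\phi$ at a point that does not depend on $\phi$;*
- *the test always accepts each $P_\phi$;*
- *it accepts any other polynomial of degree at most $d$ with probability at most $3d/q$.*

*(a) In the first choice, $m=O(\log n/\log\log n)$ and $d,l\le\operatorname{polylog}n$. There are $q^m$ random strings, and for each of them the decision is made by a circuit of size $\operatorname{poly}(\log n,\log q)$.*

*(b) In the second, $m=(n+1)^2$, $d=1$ and $l=6$. There are $q^{O(n)}$ random strings.*

*Proof.* We pad the circuit as needed with dummy wires, which are required to equal 1.

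**(a)** Put $h=\lceil\log n\rceil$, $H=\{0,\dots,h-1\}$ and $v=\lceil\log n/\log h\rceil$. Index the wires by $H^v$. Let $A$ interpolate the wire values, with degree less than $h$ in each variable.

In the same way, let $\chi_1$ interpolate the indicator of the acceptance and dummy wires. Let $\chi_2$ interpolate the indicator of the triples (input, input, output) of gates. For $y=(y',y'',y''')\in\mathbb F^{3v}$, define
$$\begin{aligned}
\Phi_1&=A(y')\big(A(y')-1\big),\\
\Phi_2&=\chi_1(y')\big(A(y')-1\big),\\
\Phi_3&=\chi_2(y)\big(A(y''')+A(y')A(y'')-1\big).
\end{aligned}$$
The values of $A$ on $H^v$ describe an accepting computation exactly when all three polynomials vanish on $H^{3v}$.

Put $z(t)=\prod_{t'\in H}(t-t')$, and divide successively by $z(y_1),\dots,z(y_{3v})$. This shows that $\Phi_j$ vanishes on $H^{3v}$ exactly when
$$\Phi_j=\sum_{i=1}^{3v}z(y_i)Q_{ji},\qquad\deg_{y_{i'}}Q_{ji}<h\ \text{ for all }i'<i.\tag{5}$$
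The division gives quotients of degree at most $5vh$.

The $Q_{ji}$ are unique. In a difference of two such representations, every term but the first has degree less than $h$ in $y_1$, so the first term must vanish. The same argument then applies to $y_2$, and so on.

Let $P_\phi(y_0,y)$ have degree at most $9v$ in $y_0$, and let its restrictions to $y_0=0,1,\dots,9v$ be $A(y')$ and the $Q_{ji}$. Take $m=3v+1$ and $d=5vh+9v$.

Among polynomials of degree at most $d$, the $P_\phi$ are characterized by (5) and by $O(v^2)$ degree bounds in individual variables. These include degree zero in $y''$ and $y'''$ when $y_0=0$. A bound "degree less than $e$ in $y_i$" is itself a polynomial identity: it says that the polynomial equals its Lagrange interpolant from $y_i=0,\dots,e-1$.

All these identities have degree at most $3d$. The test checks them at one uniform point of $\mathbb F^m$, using $\operatorname{polylog}n$ queries. The values of $\chi_1$ and $\chi_2$ at that point are hard-wired into the decision circuit. Schwartz–Zippel gives the error bound.

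**(b)** Let $\phi_1,\dots,\phi_n$ be the wire values, and put $\phi_0=1$. Let $P_\phi$ be the linear function with coefficients $p_{ij}=\phi_i\phi_j$. Given an affine function $P$, the test checks $P(0)=0$, $P(e_0\otimes e_0)=1$, and
$$P(y\otimes y')=P(y\otimes e_0)\,P(y'\otimes e_0)$$
for uniform $y,y'$. With one more query, it checks a uniform linear combination of these equations:

- $p_{ii}=p_{i0}$ for every wire $i$;
- $p_{j0}+p_{ii'}=p_{00}$ for every gate with inputs $i,i'$ and output $j$;
- $p_{j0}=p_{00}$ for the acceptance and dummy wires $j$.

Suppose that the first two checks pass. If $p_{ij}\ne p_{i0}p_{j0}$ for some $i,j$, the third check passes with probability at most $2/q$. Otherwise, either $P$ equals some $P_\phi$, or the last check passes with probability $1/q$. $\square$

### A.3. The Local Code

Take either verifier from Lemma A.4. We choose the constants $\tau,\delta,g,C$ in this order, with $\delta$ small and the others large. Put $D=d(l+g\sigma)$, and take a prime $q\in[CD^2,2CD^2]$.

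Let $\mathcal H$ be the family of all $\mathbb F_2$-linear maps from binary expansions of field elements to $\{0,1\}^\tau$. Two distinct field elements collide with probability $2^{-\tau}$.

**Points and codewords.** Put $X=O\times\mathbb F^m\times\mathcal H$, and
$$f_\phi(i,p,\chi)=\big(F_i(\phi),\ \chi(P_\phi(p))\big).$$

**Views and slots.** A view is a tuple $u=(R,i_1,\dots,i_g,y,y')$, where $R$ is a random string of the test, $i_j\in O$, and $y,y'\in\mathbb F^m$.

List the $l$ query points of $R$, followed by the $g\sigma$ points that hold the bits of $F_{i_1},\dots,F_{i_g}$. Let $\Gamma_0$ be the curve of degree less than $l+g\sigma$ that visits these points at times $0,1,2,\dots$. Put
$$\Gamma(t_1,t_2,t_3)=\Gamma_0(t_1)+t_2y+t_3y'.$$
A slot is a triple $(j,t,\chi)$ with $j\in[g]$, $t\in\mathbb F\times(\mathbb F\setminus\{0\})\times\mathbb F$ and $\chi\in\mathcal H$. Its point is $(i_j,\Gamma(t),\chi)$. This point is uniform when the view and the slot are uniform.

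**Labels.** Consider trivariate polynomials $G$ of degree at most $D$, and of degree at most $d$ in $t_3$. Require that the values $G(0,0,0),G(1,0,0),\dots$ pass the test at the query positions and lie in $\{0,1\}$ at the output positions. Each such $G$ defines a label. Its value at $(j,t,\chi)$ consists of the $\sigma$ bits that $G$ assigns to output $i_j$, together with $\chi(G(t))$.

The polynomial $P_\phi\circ\Gamma$ defines the label $f_\phi|_u$. The labels of two distinct polynomials agree on at most a
$$2D/q+2^{-\tau}$$
fraction of the slots. We make this at most $\min\{\zeta,\beta^2/(2K)\}$. This proves (P1), and shows that each label determines its polynomial. By Lemma A.1, each view has at most $N_0=2K/\beta^2$ labels of agreement at least $\beta$ with any lists of size at most $K$.

**Sizes.** In case (a), $q\le\operatorname{polylog}n$, so $q^m\le n^{O(1)}$ and $|S|\le\operatorname{polylog}n$. Describe a label by the coefficients of $G$, written in binary as integers below $q$. A circuit of size $\operatorname{polylog}n$ checks this description and computes all values of the label. In case (b), $D$ and $q$ are constants, so each view has constantly many labels. The remaining size and time bounds follow from the definitions.

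### A.4. Proof of (P2)

**A variance bound.** Put $\vartheta=1/(g-1)+1/q$, and let $\psi:X\to[0,1]$. The average of $\psi$ over the slots of a random view has mean $\mathbb E\psi$ and variance at most $\vartheta\,\mathbb E\psi$. The same holds if we condition on one index $i_j$ and average only over the slots with other first coordinates.

To see this, first average $\psi$ over $\chi$. Each pair $(i_j,\Gamma(t))$ is uniform. Two such pairs are independent whenever their indices $j$ differ and their vectors $(t_2,t_3)$ are linearly independent. This fails for at most a $\vartheta$ fraction of pairs of slots, and each such pair has covariance at most $\mathbb E\psi$.

**Sparse lists.** Suppose that $\|L\|\le\beta/2$. A view with a bad label has nonempty lists on at least a $\beta$ fraction of its slots. By Chebyshev's inequality, the expected number of bad labels is at most
$$4N_0\vartheta\|L\|/\beta^2.$$
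This is at most $\zeta\|L\|$ for large $g$ and $C$.

**Dense lists.** Suppose that $\|L\|>\beta/2$. It suffices to bound the expected number of bad labels by $\zeta\beta/2$.

Call a label *$j$-heavy* if it has agreement at least $\beta/2$ on the slots with first coordinate $j$. A bad label is $j$-heavy for at least a $\beta/2$ fraction of the indices $j$. So it suffices to fix $j$, condition on $i_j=i$, and bound the expected number of bad $j$-heavy labels by $\zeta\beta^2/4$.

Let $\tilde L(p)$ consist of those $b\in\mathbb F$ for which, with probability at least $\beta/4$ over $\chi$, the value $\chi(b)$ is the second component of an element of $L(i,p,\chi)$. For large $\tau$, Lemma A.1 applies to the functions $\chi\mapsto\chi(b)$ and gives
$$|\tilde L(p)|\le K_1:=\lceil32K/\beta^2\rceil.$$
The polynomial $G$ of a $j$-heavy label satisfies $G(t)\in\tilde L(\Gamma(t))$ for at least a $\beta/4$ fraction of the $t$.

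Apply Lemma A.3 to $\tilde L$, obtaining $\mathcal P$ and $L'$. These depend on the view only through $i$. For fixed $t_1$ and $t_2\ne0$, the line $t_3\mapsto\Gamma(t)$ has an independent uniform base point and direction. Hence
$$e(u)=\mathbb E_{t_1,t_2}\max_{\deg Y\le d}\Pr_{t_3}[Y(t_3)\in L'(\Gamma(t))]$$
has conditional mean at most $4K_1\delta$. By Markov's inequality, the views with $e(u)\ge\beta/8$ contribute at most $32N_0K_1\delta/\beta$ bad labels in expectation.

Now suppose that $e(u)<\beta/8$, and let $G$ define a $j$-heavy label. Since $G$ has degree at most $d$ in $t_3$, it takes a value in $\{P(\Gamma(t)):P\in\mathcal P\}$ for more than a $\beta/8$ fraction of the $t$. For large $C$, we have $|\mathcal P|\cdot2D/q\le\beta/8$. Schwartz–Zippel then forces $G=P\circ\Gamma$ for some $P\in\mathcal P$. Fix such a $P$.

- If $P$ is not one of the $P_\phi$, then $P\circ\Gamma$ defines a label only if the test accepts $P$. This has probability at most $3d/q$.
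- If $P=P_\phi$, its label is bad only if $\mathrm{agr}(f_\phi,L)<\beta/2$ and $\mathrm{agr}(f_\phi|_u,L)\ge\beta$. For $g\ge4/\beta$, the agreement on the slots with first coordinate other than $j$ is then at least $3\beta/4$. By the conditional variance bound, this has probability at most $16\vartheta/\beta^2$.

The expected number of bad $j$-heavy labels is therefore at most
$$\frac{32N_0K_1\delta}\beta+\frac{2K_1}{\delta^2}\left(\frac{3d}q+\frac{16\vartheta}{\beta^2}\right).$$
Choosing $\delta$ small, then $g$ large, and then $C$ large makes this at most $\zeta\beta^2/4$. This proves (P2), and with it Theorem 4.1. $\square$
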